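\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\qed}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{Ultrametricity of the first survivors under deletion of random half-spaces.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Take any list of unit vectors in $\Reals^N$ and delete every entry that violates one of $M$
independent Gaussian constraints $g_i\cdot\sigma\geq\kappa$. We show that, for fixed $k,\kappa$ and
$\alpha>0$, the first $k$ surviving entries are approximately ultrametric with probability tending to
one as $M\to\infty$ with $M\geq\alpha N$, uniformly over the list. The same holds in any dimension
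for lists in a fixed cap smaller than a hemisphere. The list need not come from a measure: it may
rank a finite set by an arbitrary objective independent of the constraints. If the list is an
i.i.d.\ sample and the overlaps of the survivors stay away from one, their limiting laws are mixtures
of Ruelle cascades. We deduce a converse to deletion invariance. An exchangeable overlap array with
off-diagonal entries bounded away from one is invariant under deletion of a Gaussian affine half-space
if and only if it is a mixture of arrays satisfying the Ghirlanda-Guerra identities.
\end{abstract}
\vspace{0.5cm}
Key words: ultrametricity, deletion invariance, Ghirlanda-Guerra identities, perceptron.

\section{Introduction and main results.}

By a \emph{list} we mean a finite or countable well-ordered family of unit vectors in a separable
Hilbert space $H$, with repetitions allowed. Let $g_1,g_2,\ldots$ be independent centered Gaussian
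processes on $H$ with covariance given by the overlap $\sigma\cdot\sigma'$. For $H=\Reals^N$ these
are scalar products with standard Gaussian vectors. Fix $\kappa\in\Reals$, and say that an entry
$\sigma$ of the list \emph{survives} if
\begin{equation}
g_i(\sigma)\geq\kappa\quad\mbox{for all } i\leq M.
\label{survive}
\end{equation}
A list may be random, in which case it is independent of $(g_i)$. We call a set of vectors
\emph{$\eps$-ultrametric} if any three of them satisfy
$$
\sigma^1\cdot\sigma^2\geq\min(\sigma^1\cdot\sigma^3,\sigma^2\cdot\sigma^3)-\eps .
$$
Let $U_{k,\eps}$ be the event that the first $k$ survivors, or all of them if there are fewer than
$k$, form an $\eps$-ultrametric set. Our main result makes no assumption on the list.

\begin{theorem}\label{Th1}
For any $\kappa\in\Reals$, $\alpha,\eps>0$ and $k\geq 3$ there exists $M_0$ such that
$\Prob(U_{k,\eps})\geq 1-\eps$ for all $N$, all $M\geq\max(M_0,\alpha N)$ and every list in $\Reals^N$.
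\end{theorem}

The condition $M\geq\alpha N$ serves only to push the first survivors into a cap. Inside a cap the
dimension plays no role.

\begin{theorem}\label{Th2}
For any $\kappa\in\Reals$, $b_0\in(0,1)$, $\eps>0$ and $k\geq 3$ there exists $M_0$ such that
$\Prob(U_{k,\eps})\geq 1-\eps$ for all $M\geq M_0$, every $H$, every unit vector $e\in H$ and every
list contained in $\{\sigma:\sigma\cdot e\geq b_0\}$.
\end{theorem}

Here are two ways to choose the list. First, rank a finite set, such as the normalized hypercube, by
any objective function independent of $(g_i)$. Theorem \ref{Th1} then says that the $k$ best feasible
points are nearly ultrametric, whatever the set and the objective. Second, take an i.i.d.\ sample from
any probability measure $\mu$ on the sphere. Let $V$ be the $\mu$-measure of the set (\ref{survive}).
If $V>0$, the survivors are a sample from $\mu$ conditioned on this set, which is the Gibbs measure of
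the perceptron with hard constraints and prior $\mu$. This measure is therefore asymptotically
ultrametric, with no perturbation and no lower bound on $V$.

In the second case we can say more. An \emph{overlap array} is a random positive semidefinite array
$R=(R_{\ell,\ell'})_{\ell,\ell'\geq1}$ with unit diagonal whose law is invariant under finite
permutations of the indices. It satisfies the Ghirlanda-Guerra identities \cite{GG} with overlap law
$\zeta$ if, for all $n\geq1$, the conditional law of $R_{1,n+1}$ given
$(R_{\ell,\ell'})_{\ell,\ell'\leq n}$ is
\begin{equation}
\frac1n\,\zeta+\frac1n\sum_{\ell=2}^n\delta_{R_{1,\ell}}.
\label{GG}
\end{equation}
We will use the following facts from \cite{PU} and Chapter 2 of \cite{PB}. Such an array is
nonnegative and ultrametric, and its law $\mathcal L_\zeta$ is determined by $\zeta$. This law exists
for every $\zeta$ on $[0,1]$ and is weakly continuous in $\zeta$. For finitely supported $\zeta$ it
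describes a sample from a Ruelle probability cascade \cite{Ruelle}.

\begin{theorem}\label{Th3}
Fix $\kappa\in\Reals$ and $\alpha>0$, let $N\to\infty$ with $M\geq\alpha N$, and let the list be an
i.i.d.\ sample from a probability measure $\mu_N$ on the unit sphere of $\Reals^N$. Suppose that
$\liminf\Prob(V>0)>0$ and that, for some $q<1$, the probability that the first two survivors exist and
have overlap greater than $q$ tends to zero. Then, conditionally on $V>0$, every subsequential limit of
the law of the overlap array of the survivors is a mixture of the laws $\mathcal L_\zeta$.
\end{theorem}

Our starting point was the theorem of Panchenko \cite{PD} that a discrete measure satisfying
(\ref{GG}) keeps its law when each atom is deleted by a fair coin. Its converse is false, because coins
do not see the geometry: Poisson-Dirichlet weights placed on an independent exchangeable sequence of
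distinct vectors always have this invariance. The converse becomes true if half of the points are
deleted by a random hyperplane instead. Given an overlap array $R$, let $(z_\ell)_{\ell\geq1}$ be
centered Gaussian with covariance $R$, let $z$ be an independent standard Gaussian variable, and delete
the indices with $z+z_\ell<0$. We call $R$ \emph{half-space invariant} if infinitely many indices
remain almost surely and the remaining array has the law of $R$.

\begin{theorem}\label{Th4} (Converse to deletion invariance)
A half-space invariant overlap array is ultrametric. An overlap array with $R_{1,2}\leq q$ almost
surely, for some $q<1$, is half-space invariant if and only if its law is a mixture of the laws
$\mathcal L_\zeta$.
\end{theorem}

{\it Remark 1.} The bound $q<1$ cannot be dropped from the second statement. Let $(u_j)$ be a Poisson
process with intensity $u^{-3/2}du$ on $(0,\infty)$, let $U$ be uniform on $[0,1]$, and give orthonormal
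vectors weights proportional to $2^{\lfloor U+\log_2u_j\rfloor}$. Given $z$, deletion thins $(u_j)$.
This amounts to rescaling it, which only shifts $U$. A sample from this measure is thus half-space
invariant, but the ratios of the weights are powers of two, whereas (\ref{GG}) would force
Poisson-Dirichlet weights. Weights of this kind appear in \cite{SVW}.

{\it Remark 2.} The assumptions of Theorem \ref{Th3} hold inside the satisfiable phase of the two
classical models, with $M=\lceil\alpha N\rceil$. For the uniform measure on the hypercube it is enough
that solutions exist with high probability at some larger $\alpha$. For the uniform measure on the
sphere it is enough that they exist with high probability at some larger $\kappa$. We check this at the
end of the paper.

{\it Remark 3.} The proofs give no rate of convergence and do not identify the mixing measure in
Theorem \ref{Th3}. For a particular list the limiting tree may be trivial. We do not know whether
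Theorem \ref{Th1} holds without the condition $M\geq\alpha N$.
\smallskip

Panchenko \cite{PU} derived ultrametricity from the identities (\ref{GG}), which are usually obtained by
perturbing a Hamiltonian. Aronow and Lopatto \cite{AL} recently removed the perturbation for mixed even
$p$-spin models, using the Parisi formula. The characterization of cascades by invariance goes back to
Ruzmaikina and Aizenman \cite{RA} and to Arguin and Aizenman \cite{AA}, who treated finitely many overlap
values and an infinite family of reweightings. Starr, Vermesi and Wei \cite{SVW} classified the sequences
invariant under independent thinning. The ``if'' part of Theorem \ref{Th4} is a case of the
Bolthausen-Sznitman invariance \cite{BS}. For the perceptron, replica symmetric regimes are treated in
\cite{ST,Tal}, and a hierarchical solution space was predicted for the spherical model with $\kappa<0$ in
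\cite{FP}. Formulas for the free energy at positive temperature were obtained in \cite{OAI}; see
\cite{CM} for further results and references.

From \cite{PU} we borrow the plan of duplicating the points of a non-ultrametric triple and comparing
barycenters. Extreme values of cavity fields are used to separate overlap levels in \cite{AL}, and a
related idea appears below. The source of the duplicates is different here, since there is no Gibbs
measure and no exchangeability. We use instead that the first survivor of a list stays first until it is
deleted. This produces a positive measure, computed from the values $g_i(\sigma)$ at the survivors, which
records the overlaps of the deleted points that they have replaced. These measures satisfy an analogue of
(\ref{GG}), and a union bound finds the duplicates among the deleted points.

Below, $\Phi$ is the standard Gaussian distribution function. The Gaussian concentration, Sudakov and
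Slepian inequalities can be found in \cite{LT}.

\section{Deleting one more half-space.}

Fix $\kappa$, $e$ and $b_0$. Unless stated otherwise, all lists lie in the cap of Theorem \ref{Th2}. We
call $\sigma\cdot e$ the \emph{height} of $\sigma$. Enlarging $H$, we can append to a list the \emph{tail}
$(b_0e+(1-b_0^2)^{1/2}f_j)_{j\geq1}$, where the $f_j$ are orthonormal and orthogonal to $e$ and to the
list. This does not affect the original survivors. We therefore assume that every list is
\emph{inexhaustible}: almost surely, infinitely many entries survive any finite number of independent
constraints.

Let $g$ be one more independent copy of $g_1$. For rational $s\geq0$ put
$$
x(\sigma)=g(\sigma)+s\,\sigma\cdot e,
$$
and let $L^s$ be the list obtained from $L$ by \emph{removing} the entries with $x(\sigma)<\kappa$. The
law of $x$ has density $\exp(sg(e)-s^2/2)$ with respect to the law of $g$, so $L^s$ is inexhaustible. So
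is the \emph{random sublist} of $L$ obtained by tossing a fair coin for each entry.

The \emph{state} of $n$ entries $\sigma^1,\ldots,\sigma^n$ is $X=(R,(b_\ell),(\nu^s))$, where $R$ is their
Gram matrix, $b_\ell$ are their heights and, for rational $s\geq0$,
\begin{equation}
\nu^s=\frac{\sum_{i\leq M}\exp(sg_i(e))\,\delta_{(g_i(\sigma^1),\ldots,g_i(\sigma^n))}}
{\sum_{i\leq M}\exp(sg_i(e))}.
\label{nu}
\end{equation}
We regard $\nu^s$ as a probability measure on $[-\infty,\infty]^n$, so that the states lie in a compact
metrizable product space. For a set of indices $I$, we write $X_I$ for the restriction of $X$ to $I$, and
$\nu^s_I$ for the marginal of $\nu^s$. The column $(R_{\ell,i})_{\ell\in I}$ is denoted by $R_{I,i}$. Given
a state, let $\gamma^s$ be the Gaussian law with mean $(sb_\ell)$ and covariance $R$, and let
$\bar\gamma^s_I$ be the restriction of its $I$-marginal to $[\kappa,\infty)^I$. We omit $I$ when it equals
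$[n]=\{1,\ldots,n\}$. Both measures depend continuously on the state.

\begin{lemma}\label{LemStat}
Fix $s$, ranks $k_1,\ldots,k_n$ and continuous functions $F,\varphi$. Let $\sigma^\ell$ and $\tau^\ell$ be
the $k_\ell$-th survivors of lists $L_\ell$ and $L_\ell^s$, with the same $g$ for all $\ell$. Let $X$ and
$X'$ be the states of $(\sigma^\ell)$ and $(\tau^\ell)$, and let $x'=(x(\tau^\ell))_{\ell\leq n}$. Then, as
$M\to\infty$, uniformly over the lists,
\begin{equation}
\E F(X')\varphi(x')=\E F(X)\nu^s(\varphi)+o(1).
\label{stat}
\end{equation}
\end{lemma}

\noindent\textbf{Proof.}
Treat $x$ as the process $g_{M+1}$, and let $X^+$ be the state of $(\tau^\ell)$ computed from all $M+1$
processes. The weight of one process in (\ref{nu}) tends to zero in probability, so $X^+$ and $X'$ are
interchangeable up to $o(1)$. Write $\E_s$ to indicate the shift. Under $\E_0$ the $M+1$ processes are
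i.i.d., and $(\tau^\ell)$ and $X^+$ are symmetric functions of them. With $w_i=\exp(sg_i(e)-s^2/2)$ and
$F_1(X)=F(X)\nu^s(\varphi)$,
$$
\E_sF(X^+)\varphi(x')
=\E_0F(X^+)\frac1{M+1}\sum_{i\leq M+1}w_i\,\varphi\bigl(g_i(\tau^1),\ldots,g_i(\tau^n)\bigr)
=\E_0F_1(X^+)+o(1),
$$
because the average of the $w_i$ tends to one in $L^1$. The same computation with $\varphi=1$ shows that
$\E_0F_1(X')=\E_{s'}F_1(X')+o(1)$ for every fixed $s'$. With the shift $s'$, we have $X'=X$ outside an
event of probability at most $(k_1+\ldots+k_n)\Phi(\kappa-s'b_0)$. Since $s'$ is arbitrary, (\ref{stat})
follows.
\qed

Suppose that all ranks equal one, and let $D$ be the event that some $\sigma^\ell$ is removed. Outside $D$
we have $\tau^\ell=\sigma^\ell$ for all $\ell$. Given the lists and $(g_i)$, the vector $(x(\sigma^\ell))$
has law $\gamma^s$. Hence (\ref{stat}) becomes
\begin{equation}
\E F(X)\,(\nu^s-\bar\gamma^s)(\varphi)=\E F(X')\varphi(x')1_D+o(1).
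\label{arrive}
\end{equation}
Call a law on states \emph{attainable} if it is the limit, along some sequence $M\to\infty$, of the law of
the state of the first survivors of $n$ lists, which may depend on $M$. We can apply (\ref{arrive}) with
$F,\varphi\geq0$ to any subfamily of the lists. Thus, almost surely under an attainable law,
\begin{equation}
\nu^s_I\geq\bar\gamma^s_I\quad\mbox{for all $I$ and $s$.}
\label{pos}
\end{equation}
The next two lemmas describe the right hand side of (\ref{arrive}).

\begin{lemma}\label{LemHeight}
Fix $s$ and $k$. As $M\to\infty$, the difference between the heights of the first survivors of $L$ and
$L^s$ tends to zero in probability, uniformly in $L$. So does the difference between the heights of any two
of the first $k$ survivors of $L$.
\end{lemma}

\noindent\textbf{Proof.}
Denote the first two heights in the statement by $b$ and $b'$. Take any sequence of lists and pass to a
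subsequence along which the law of $(b,b')$ has a limit $\Prob_\infty$. Its marginals agree by Lemma
\ref{LemStat}, so it is enough to show that $b'\leq b$ in the limit. We will prove that
$\Prob_\infty(b<a,\,b'>a')=0$ whenever $0<a<a'$ and $\Prob_\infty(b=a)=0$.

Fix $\delta\in(0,1)$ and $0<\eta<a'-a$, and condition on $L$ and $(g_i)$. Take the largest initial segment
of the survivors that is entirely removed with probability at least $\delta$, and add the next survivor to
obtain a set $S$. The first survivor of $L^s$ lies in $S$ with probability at least $1-\delta$. A removed
point satisfies $g(\sigma)<\kappa$, so Gaussian concentration gives $\E\sup_Sg\leq W$ for a constant
$W=W(\delta,\kappa)>0$. Let $A$ be the event that $b<a$ and $S$ contains a point of height greater than
$a'$. Then $\Prob(b<a,\,b'>a')\leq\Prob(A)+\delta$.

Let $S_a$ be the set of points in $S$ of height at most $a$, and fix $\theta\in(a/(a+\eta),1)$. By
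Sudakov's inequality, $S_a$ is covered by at most $n_0=n_0(W,\theta)$ pieces
$\{\sigma\in S_a:\sigma\cdot\xi\geq\theta\}$ with $\xi\in S_a$. On such a piece write
\begin{equation}
g(\sigma)=g(\xi)\,\sigma\cdot\xi+g^\perp(\sigma).
\label{perp}
\end{equation}
The supremum of $g^\perp$ over the piece is nonnegative, is independent of $g(\xi)$, and has mean at most
$W$ by Jensen's inequality. A constraint with shift $s'$ therefore removes the whole piece with probability
at least
$$
\pi_1=\frac12\,\Phi\Bigl(-\frac{s'a+|\kappa|+2W}{\theta}\Bigr).
$$
It removes a given point of height at least $a+\eta$ with probability at most
$\pi_2=\Phi(\kappa-s'(a+\eta))$. Since $\pi_2/\pi_1\to0$ as $s'\to\infty$, we can choose $s'$ and $T$,
independently of $M$, so that $n_0(1-\pi_1)^T+T\pi_2\leq\delta$.

Apply $T$ independent constraints with shift $s'$, and let $b''$ be the height of the new first survivor.
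On $A$, with probability at least $1-\delta$, all of $S_a$ is removed while some point of $S$ remains, and
then $b''>a$. On the disjoint event $\{b\geq a+\eta\}$, the first survivor remains with probability at least
$1-\delta$. Thus
$$
\Prob(b''>a)\geq\Prob(A)+\Prob(b\geq a+\eta)-\delta.
$$
By Lemma \ref{LemStat}, used $T$ times, $b''$ has the same limiting law as $b$. Hence
$\limsup\Prob(A)\leq\Prob_\infty(a\leq b\leq a+\eta)+\delta$, and we let $\eta,\delta\to0$.

For the second statement, take $i<j\leq k$. With probability at least $2^{-k}$, the $i$-th and $j$-th
survivors of $L$ are the first two survivors of a random sublist. If their heights differ by at least
$\eta$, they are at distance at least $\eta$, and a constraint with shift zero removes the first and keeps
the second with probability at least $c(\eta,\kappa)>0$. Now apply the first statement to the sublist.
\qed

When a point $\xi$ is removed by an unlikely constraint, the value of $g$ at the new first survivor reveals
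its overlap with $\xi$. This needs a proof, because that survivor is selected using $g$.

\begin{lemma}\label{LemMark}
For every $\eps\in(0,1)$ there exists $t_0$ such that the following holds for $t\geq t_0$. Let $\xi$ be a
unit vector, $\Lambda$ any deterministic list (not necessarily inexhaustible) and
$\theta:\Lambda\to[-1,1]$ any function. Reject $\sigma\in\Lambda$ if $g(\sigma)<-t+\theta(\sigma)$, and let
$\tau$ be the first entry that is not rejected. Then
$$
\Prob\Bigl(\tau\mbox{ exists and }\Bigl|\frac{g(\tau)}t+\tau\cdot\xi\Bigr|>\eps\ \Big|\ g(\xi)<-t\Bigr)\leq\eps.
$$
\end{lemma}

\noindent\textbf{Proof.}
Let $\eta=\eps/2$. All terms $o(1)$ refer to $t\to\infty$ and depend only on $\eta$. At a cost of $o(1)$ we
may condition on $g(\xi)=-u$ with $t\leq u\leq t+1$. We use the decomposition (\ref{perp}). Let $S$ be the
largest initial segment of $\Lambda$ that lies in $\{\sigma\cdot\xi>1-\eta\}$ and is entirely rejected with
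probability at least $\eta$. Let $\tau_0$ be the next entry, if there is one.

A rejected point has $g^\perp(\sigma)\leq2$, so $\Prob(\sup_Sg^\perp\leq2)\geq\eta$. By Gaussian
concentration, $\sup_Sg^\perp\leq\eta t$ with probability $1-o(1)$. A point of $S$ that is not rejected has
$g^\perp(\sigma)\geq-\eta t-1$. Also, $|g^\perp(\tau_0)|\leq\eta t$ with probability $1-o(1)$.

If $\tau_0$ exists, then $S\cup\{\tau_0\}$ is entirely rejected with probability at most $\eta+o(1)$. When
$\tau_0\cdot\xi>1-\eta$ this follows from the maximality of $S$, and otherwise from the fact that rejecting
$\tau_0$ requires $g^\perp(\tau_0)<2-\eta t$. So, outside an event of probability $\eta+o(1)$, the point
$\tau$, if it exists, is in $S$ or equals $\tau_0$, and $|g^\perp(\tau)|\leq\eta t+1$. Then
$|g(\tau)+t\,\tau\cdot\xi|\leq\eta t+2\leq\eps t$.
\qed

\section{Duplication and ultrametricity.}

Call a state \emph{regular} if all its heights have a common value $b$, all its off-diagonal overlaps are
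less than one, and (\ref{pos}) holds. For a regular state and $s>\kappa/b_0$, put
$$
t=sb-\kappa,\qquad p=\Phi(-t),\qquad y_\ell=\Bigl[\frac{sb-x_\ell}{t}\Bigr],
$$
where $[\,\cdot\,]$ denotes truncation to $[-1,1]$. Define $\lambda^s_I$ to be the image of
$p^{-1}(\nu^s_I-\bar\gamma^s_I)$ under $x\mapsto y$. It is a positive measure on $[-1,1]^I$ determined by
$X_I$, and it has mass one if $|I|=1$.

Under $\gamma^s$ the event $\{x_i<\kappa\}$ has probability $p$. Conditionally on it, as $s\to\infty$, we
have $y_\ell\to R_{\ell,i}$ in probability, and all other coordinates $x_\ell$ exceed $\kappa$ with
probability tending to one. Let $\emptyset\neq J\subset I$ and let $\psi$ be a continuous function of the
coordinates in $J$. Since $\nu^s_J$ is a marginal of $\nu^s_I$, these two measures cancel in the following
difference, and we get
\begin{equation}
\lim_{s\to\infty}\bigl(\lambda^s_I(\psi)-\lambda^s_J(\psi)\bigr)=\sum_{i\in I\setminus J}\psi(R_{J,i}).
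\label{cons}
\end{equation}
This is our substitute for (\ref{GG}). For a relatively open $O\subset[-1,1]^I$, define
$$
\lambda_I(O)=\sup_\psi\,\liminf_{s\to\infty}\lambda^s_I(\psi),
$$
where $s$ runs over the integers and $\psi$ over the continuous functions with values in $[0,1]$ and compact
support in $O$. The supremum can be taken along one increasing sequence of such functions.

\begin{lemma}\label{LemCount}
Let $X_I$ be regular, let $I$ be the disjoint union of nonempty sets $J$ and $T$, let
$\Omega\subset[-1,1]^J$ be open, and let $c<1$. Suppose that for each $i\in T$ we have $R_{J,i}\in\Omega$ and
$R_{\ell,i}<c$ for all $\ell\in I\setminus\{i\}$. Then
$$
\lambda_I\bigl(\Omega\times[-1,c)^T\bigr)\geq\lambda_J(\Omega)+\sum_{i\in T}\lambda_{\{i\}}\bigl([-1,c)\bigr).
$$
\end{lemma}

\noindent\textbf{Proof.}
Take test functions $\omega$ for $\Omega$ and $\beta$ for $[-1,c)$. Increasing them, we may assume that
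$\omega(R_{J,i})=1$ and $\beta(R_{\ell,i})=1$ for $i\in T$ and $\ell\neq i$. We have
$$
\psi(y):=\omega(y_J)\prod_{i\in T}\beta(y_i)\geq\omega(y_J)-\sum_{i\in T}\bigl(1-\beta(y_i)\bigr).
$$
By (\ref{cons}), $\lambda^s_I(\omega)=\lambda^s_J(\omega)+|T|+o(1)$ and
$\lambda^s_I(1-\beta(y_i))=1-\lambda^s_{\{i\}}(\beta)+o(1)$. Since $\lambda^s_I$ is positive, it follows that
$\lambda^s_I(\psi)\geq\lambda^s_J(\omega)+\sum_{i\in T}\lambda^s_{\{i\}}(\beta)+o(1)$.
\qed

Next we show that the mass of $\lambda_I$ comes from actual vectors. Say that a Borel set of regular states
is \emph{possible} if some attainable law gives it positive probability.

\begin{lemma}\label{LemExt}
Let $E$ be a possible set of states of $n$ points and let $O\subset[-1,1)^n$ be open. If $\lambda_{[n]}(O)>0$
on $E$, then the set of regular states of $n+1$ points with $X_{[n]}\in E$ and $R_{[n],n+1}\in O$ is possible.
\end{lemma}

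\noindent\textbf{Proof.}
Let $P(E)>0$, where $P$ is attained by lists $L_1,\ldots,L_n$. By Fatou's lemma there are a test function
$\psi$ for $O$ and $\eps\in(0,1)$ such that
\begin{equation}
\int_E\lambda^s_{[n]}(\psi)\,dP>n^2\eps
\label{big}
\end{equation}
for all large integers $s$. We take $\eps$ so small that $O$ contains every point of $[-1,1]^n$ within
$\eps$ of the support of $\psi$ in the maximum norm. Fix such an $s$ with $sb_0-\kappa\geq t_0(\eps)$.

Let $\sigma^\ell$ and $\tau^\ell$ be the first survivors of $L_\ell$ and $L^s_\ell$, with heights $b_\ell$ and
$b'_\ell$. Let $D_j$ be the event that $\sigma^j$ is removed, and put $t_j=sb_j-\kappa$. Condition on the
lists and on $(g_i)$. Apply Lemma \ref{LemMark} with $\xi=\sigma^j$ and $t=t_j$, where $\Lambda$ consists of
the survivors of $L_\ell$ with height within $1/s$ of $b_j$, and $\theta(\sigma)=s(b_j-\sigma\cdot e)$. If
$\tau^\ell$ belongs to $\Lambda$, it is the first entry of $\Lambda$ that is not rejected. Therefore
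\begin{equation}
\E\,\frac{1_{D_j}}{\Phi(-t_j)}\,
1\Bigl\{|b'_\ell-b_j|<\frac1s,\ \Bigl|\Bigl[\frac{sb'_\ell-x'_\ell}{t_j}\Bigr]-\tau^\ell\cdot\sigma^j\Bigr|>\eps\Bigr\}
\leq\eps.
\label{err}
\end{equation}

Pass to a subsequence along which the state of all $2n$ points, the vector $x'$ and the indicators $1_{D_j}$
converge jointly in law, and keep the same notation for the limits. The bound (\ref{err}) persists, since its
integrand is lower semicontinuous. Lemma \ref{LemHeight} gives $b_j=b'_j$. The relation (\ref{arrive}) becomes
an equality of two measures on pairs $(X,x)$, so it can be applied to Borel functions. With $p$ and $y'$
computed from $(X',x')$, it yields
$$
\int_E\lambda^s_{[n]}(\psi)\,dP=\E\,1_E(X')\,p^{-1}\psi(y')1_D\leq\sum_{j\leq n}\E\,1_E(X')\,p^{-1}\psi(y')1_{D_j}.
$$
On $\{X'\in E\}$ all $2n$ heights agree, so $t_j=t$. By (\ref{err}), the events on which
$|y'_\ell-\tau^\ell\cdot\sigma^j|>\eps$ for some $\ell$ contribute at most $n^2\eps$ to this sum. In view of
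(\ref{big}), there is $j$ such that, with positive probability, $X'\in E$ and
$(\tau^\ell\cdot\sigma^j)_{\ell\leq n}\in O$. The points $\tau^1,\ldots,\tau^n,\sigma^j$ are the first survivors
of $L^s_1,\ldots,L^s_n,L_j$, and these lists are independent of $(g_i)$. Their limiting state thus has an
attainable law, and it is almost surely regular on the event just found.
\qed

So far the lists were unrelated. The strict positivity needed to start the duplication comes from two
survivors of the same list.

\begin{lemma}\label{LemStart}
Let $X$ be a limit in law of the state of the first $k$ survivors of a list. For each $J\subset[k]$, the law of
$X_J$ is absolutely continuous with respect to an attainable law. If $i<j$, $j\in J$ and $i\notin J$, then
almost surely on the event that $X_{J\cup\{i\}}$ has no off-diagonal overlap equal to one, this state is
regular and $\lambda_J(O)>0$ for every open $O$ containing $R_{J,i}$.
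\end{lemma}

\noindent\textbf{Proof.}
Let $\sigma^1,\ldots,\sigma^k$ be the first survivors, and take independent random sublists $L_\ell$,
$\ell\in J$. Along a subsequence they define an attainable law $P$. With probability at least $c_k=2^{-k^2}$
over the coins, the first survivor of $L_\ell$ is $\sigma^\ell$ for all $\ell\in J$. Hence the law of $X_J$ has
a density $f$ with respect to $P$. The same holds for $J\cup\{i\}$, so regularity follows from (\ref{pos}) and
Lemma \ref{LemHeight}.

Again with probability at least $c_k$, the first two survivors of $L_j$ are $\sigma^i$ and $\sigma^j$, and the
first survivor of every other $L_\ell$ is $\sigma^\ell$. Suppose that, in addition, $\sigma^i$ is removed and no
$\sigma^\ell$ with $\ell\in J$ is. Then $D$ occurs and the new first survivors are $(\sigma^\ell)_{\ell\in J}$.
Let $B=\{x_i<\kappa,\ x_\ell\geq\kappa\mbox{ for }\ell\in J\}$. For $F,\varphi\geq0$, (\ref{arrive}) gives
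$$
\int F\cdot(\nu^s-\bar\gamma^s)(\varphi)\,dP\geq c_k\,\E F(X_J)\,\gamma^s\bigl(\varphi(x_J)1_B\bigr).
$$
This is an inequality between measures. It implies that, for continuous $\psi\geq0$, almost surely when $X_J$
is regular,
$$
\lambda^s_J(\psi)\geq c_kf(X_J)\,\E\bigl(p^{-1}\gamma^s(\psi(y_J)1_B)\,\big|\,X_J\bigr).
$$
By Fatou's lemma and the observation preceding (\ref{cons}),
$$
\liminf_{s\to\infty}\lambda^s_J(\psi)\geq
c_kf(X_J)\,\E\bigl(\psi(R_{J,i})1\{R_{J,i}\in[-1,1)^J\}\,\big|\,X_J\bigr).
$$
Here $f(X_J)>0$ almost surely, and the conditional expectation of a nonnegative variable is almost surely
positive wherever the variable is. It remains to use countably many $\psi$.
\qed

\noindent\textbf{Proof of Theorem \ref{Th2}.}
Suppose that the theorem fails along a sequence of lists with $M\to\infty$. After isometric embeddings we may
assume that $H$ and $e$ are fixed. Let $X$ be a subsequential limit of the state of the first $k$ survivors.
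With positive probability it contains a triple whose two smallest overlaps differ by at least $\eps$. Hence
there are distinct indices $h,i,j$ with $i<j$, and a point $(r,r',c)$ in the support of the law of
$(R_{h,i},R_{h,j},R_{i,j})$, such that
$$
\max(r,r')\leq c,\qquad|r-r'|\geq\eps.
$$
We have $c<1$, since $c=1$ would force $r=r'$. Fix $0<\eta<1-c$ and $m\geq1$, and write $Q(a)$ for
$(a-\eta,a+\eta)\cap[-1,1]$. By Lemma \ref{LemStart}, the set of regular states on $\{h,i,j\}$ satisfying
$$
R_{h,i}\in Q(r),\qquad R_{h,j}\in Q(r'),\qquad R_{i,j}\in Q(c)
$$
and
\begin{equation}
\lambda_{\{h,j\}}\bigl(Q(r)\times Q(c)\bigr)>0,\qquad\lambda_{\{j\}}\bigl([-1,c+\eta)\bigr)>0
\label{strict}
\end{equation}
is possible. Conditions (\ref{strict}) depend only on the state of these three points, so they persist when
further points are added by Lemma \ref{LemExt}.

We first duplicate $i$. Apply Lemma \ref{LemCount} with $J=\{h,j\}$, $T=\{i\}$, $\Omega=Q(r)\times Q(c)$ and
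with $c+\eta$ in place of $c$. Its right hand side is positive by the first condition in (\ref{strict}). Lemma
\ref{LemExt} then adds a point whose overlaps with $J$ lie in $\Omega$ and whose overlaps with $T$ are less than
$c+\eta$. Put this point in $T$. The assumptions of Lemma \ref{LemCount} still hold, so we can continue until
$T$ is a set $T_1$ of $m$ points.

Next we duplicate $j$. Take $J=\{h\}\cup T_1$, $T=\{j\}$ and $\Omega=Q(r')\times Q(c)^{T_1}$. Now the right hand
side in Lemma \ref{LemCount} is positive by the second condition in (\ref{strict}), and in the same way we
enlarge $T$ to a set $T_2$ of $m$ points.

The resulting set of states is possible, hence nonempty. Realize one of its Gram matrices by unit vectors
$\sigma^\ell$, and let $v_1,v_2$ be the barycenters of $T_1,T_2$. Overlaps inside each group are less than
$c+\eta$ and overlaps between the groups exceed $c-\eta$. Therefore $\|v_1-v_2\|^2\leq4\eta+4/m$, whereas
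$|\sigma^h\cdot(v_1-v_2)|\geq\eps-2\eta$. This is impossible for small $\eta$ and large $m$.
\qed

\noindent\textbf{Proof of Theorem \ref{Th1}.}
Here the list is an arbitrary list in $\Reals^N$. For a standard Gaussian $z$ we have
$\kappa+\E(z-\kappa)_+=\E\max(z,\kappa)>0$. So we can choose $C$ and $\theta$ such that
$\varphi(x)=\min((x-\kappa)_+,C)$ satisfies
$$
\max(0,-\kappa)<\theta<\E\varphi(z).
$$
Let $A_M(\sigma)=M^{-1}\sum_{i\leq M}\varphi(g_i(\sigma))$, let $\sigma_M$ be the first survivor of $M$
constraints, and let $B_M$ be the event that it exists and $A_M(\sigma_M)\leq\theta$. For any $m\geq1$,
$$
(\E\varphi(z))^m\,\Prob(B_M)=\E\,1_{B_M}\prod_{i=1}^m\varphi(g_{M+i}(\sigma_M)).
$$
When the integrand is nonzero, $\sigma_{M+m}=\sigma_M$ and $A_{M+m}(\sigma_{M+m})\leq\theta+mC/M$. We get an upper
bound by replacing $B_M$ with this last event and $\sigma_M$ with $\sigma_{M+m}$. Both are symmetric in the $M+m$
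constraints, so the product can then be averaged over all $m$-element subsets of constraints. By Maclaurin's
inequality this average is at most $A_{M+m}(\sigma_{M+m})^m$. Thus
$\Prob(B_M)\leq((\theta+mC/M)/\E\varphi(z))^m$, and $\Prob(B_M)\to0$ uniformly over lists. Applying this to a
random sublist shows that, with probability tending to one, $A_M(\sigma)>\theta$ for each of the first $k$
survivors.

Let $K=\lfloor\sqrt M\rfloor$, let $v\in\Reals^N$ be the sum of the first $M-K$ Gaussian vectors, and put
$e=v/\|v\|$. A survivor with $A_M(\sigma)>\theta$ satisfies $v\cdot\sigma\geq M(\kappa+\theta-o(1))$. Since
$N\leq M/\alpha$, we have $\|v\|^2\leq2M^2/\alpha$ with probability tending to one. So there is
$b_0=b_0(\alpha,\kappa)\in(0,1/2)$ such that, with probability tending to one, the first $k$ survivors have height
at least $2b_0$.

Let $L$ consist of the entries that have height at least $2b_0$ and satisfy the first $M-K$ constraints. On the
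event just described, the first $k$ survivors of the original list are the first $k$ entries of $L$ that satisfy
the last $K$ constraints. These constraints are independent of $L$ and $e$, so Theorem \ref{Th2} applies.
\qed

\section{The Ghirlanda-Guerra identities.}

Fix $q\in(0,1)$. If $(z_\ell)$ are jointly Gaussian standard variables with correlations at most $q$, then
\begin{equation}
\Prob(z_1,\ldots,z_k<-t)\leq Ck^{-c},
\label{slep}
\end{equation}
where $c>0$ depends on $q$, and $C$ on $q$ and a lower bound for $t$. Indeed, by Slepian's inequality we may take
$z_\ell=\sqrt q\,z+\sqrt{1-q}\,z'_\ell$ with independent standard $z,z_\ell'$. Outside an event of probability
$O(k^{-c})$ we have $\max_{\ell\leq k}z'_\ell\geq\sqrt{\log k}$ and $\sqrt q\,z\geq-\frac12\sqrt{(1-q)\log k}$.

By (\ref{slep}), when the indices with $z_\ell<-t$ are deleted, the first $n$ remaining indices are among the first
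$m$ with probability close to one for large $m$. Deletion therefore commutes with convergence in law to an array
with $R_{1,2}\leq q$. For an overlap array of this kind, let $Z$ be the asymptotic frequency of the remaining
indices. By exchangeability,
\begin{equation}
v_t:=-\E\log Z=\sum_{k\geq1}\frac1k\,\Prob(z_1,\ldots,z_k<-t).
\label{speed}
\end{equation}
By (\ref{slep}), $v_t$ is finite and is continuous in the law of the array. We write $v_t(\zeta)$ for its value at
$\mathcal L_\zeta$.

\begin{lemma}\label{LemInj}
Let $\zeta,\zeta'$ be probability measures on $[0,q]$. If $v_t(\zeta)=v_t(\zeta')$ for all $t$ in a dense subset
of a half-line $[t_0,\infty)$, then $\zeta=\zeta'$.
\end{lemma}

\noindent\textbf{Proof.}
By continuity, equality holds for all large $t$. Suppose that $\Delta(r)=\zeta([0,r])-\zeta'([0,r])$ is not
identically zero, and let $r_*=\sup\{r:\Delta(r)\neq0\}$. By right-continuity, $r_*>0$ and $\Delta(r_*)=0$. Under
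either law, the array $(\max(R_{\ell,\ell'},r_*))$ is nonnegative and ultrametric, hence positive semidefinite, and
it satisfies (\ref{GG}) with the same overlap law. It therefore has the same law in both cases. So the event that
all overlaps among the first $k$ indices exceed $r_*$ contributes equally to the $k$-th terms of $v_t(\zeta)$ and
$v_t(\zeta')$.

Let $k\geq3$. Outside this event, ultrametricity gives three indices, say $1,2,3$, with $R_{1,2},R_{1,3}\leq r_*$.
The variance of $z_1+(z_2+z_3)/2$ is then at most $2(1+r_*-2\delta)$, where $\delta=(1-q)/8$. The conditional
probability of $\{z_1,\ldots,z_k<-t\}$ is thus bounded both by $\exp(-t^2/(1+r_*-2\delta))$ and by $Ck^{-c}$. It
follows that the sums over $k\geq3$ in (\ref{speed}) differ by $O(\exp(-t^2/(1+r_*-\delta)))$ as $t\to\infty$.

The terms with $k=1$ agree, so the same bound holds for the difference of the terms with $k=2$. The derivative of
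$\Prob(z_1,z_2<-t)$ in the correlation $r$ is the bivariate Gaussian density at $(-t,-t)$. Integrating by parts, we
obtain
$$
\int_0^{r_*}\frac{\Delta(r)}{\sqrt{1-r^2}}\exp\Bigl(-\frac{t^2}{1+r}\Bigr)\,dr
=O\Bigl(\exp\Bigl(-\frac{t^2}{1+r_*-\delta}\Bigr)\Bigr).
$$
It is classical that if $f\in L^1(0,\infty)$ and $\int_0^\infty f(y)\exp(-uy)\,dy=O(\exp(-au))$ as $u\to+\infty$,
then $f=0$ almost everywhere on $(0,a)$; see Appendix 2 of \cite{Simon}. With $u=t^2$ and $y=1/(1+r)$, this shows
that $\Delta(r)=0$ for almost all $r>\max(0,r_*-\delta)$. By right-continuity it holds for all such $r$, contrary to
the definition of $r_*$.
\qed

\begin{lemma}\label{LemGG}
Consider lists in the cap for which the state of the first $n$ survivors is exchangeable for every $n$. Let $X$ be
a joint limit in law of these states as $M\to\infty$, and suppose that $R_{1,2}\leq q$ almost surely. Then,
conditionally on the common height $b$, the law of $R$ is a mixture of the laws $\mathcal L_\zeta$.
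\end{lemma}

\noindent\textbf{Proof.}
The heights agree by Lemma \ref{LemHeight}. Given $X$, let $(x_\ell)$ be Gaussian with mean $sb$ and covariance
$R$. Delete the indices with $x_\ell<\kappa$ and renumber the rest to obtain $(X',x')$. Lemma \ref{LemStat},
(\ref{slep}) and a monotone class argument give
\begin{equation}
\E F(X')\varphi(x'_I)=\E F(X)\nu^s_I(\varphi)
\label{S}
\end{equation}
for all finite $I$, rational $s\geq0$ and bounded Borel $F,\varphi$. This remains true conditionally on $b$, so we
assume that $b$ is constant. It also implies that each $X_{[n]}$ is almost surely regular, by the argument for
(\ref{pos}).

\emph{Step 1: the identities with a random overlap law.} Let $D$ be the event that one of the first $n$ indices is
deleted. As in (\ref{arrive}), for continuous $\psi$,
$$
\E F(X_{[n]})\lambda^s_{[n]}(\psi)=p^{-1}\,\E F(X'_{[n]})\psi(y')1_D.
$$
Two of the first $n+1$ indices are deleted with probability $o(p)$. If only $j\leq n$ is deleted, then
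$X'_{[n]}=X_{[n+1]\setminus\{j\}}$, and $y'$ is close to $R_{[n+1]\setminus\{j\},j}$ with conditional probability
tending to one. By exchangeability, the right hand side converges to $n\E F(X_{[n]})\psi(R_{[n],n+1})$ as
$s\to\infty$, uniformly over $|F|\leq1$. In other words,
\begin{equation}
\lambda^s_{[n]}(\psi)\to n\,\E\bigl(\psi(R_{[n],n+1})\,\big|\,X_{[n]}\bigr)\quad\mbox{in }L^1.
\label{L1}
\end{equation}
In particular, $\lambda^s_{\{\ell\}}$ converges in probability to a probability measure $\zeta_\ell$, which is a
fixed Borel function of $X_{\{\ell\}}$. Combining (\ref{L1}) with (\ref{cons}) for $J=\{1\}$, we get
\begin{equation}
n\,\E\bigl(\psi(R_{1,n+1})\,\big|\,X_{[n]}\bigr)=\zeta_1(\psi)+\sum_{\ell=2}^n\psi(R_{1,\ell}).
\label{GGtype}
\end{equation}
If $\zeta_1=\zeta_2$ almost surely, then conditionally on $\zeta_1$ the array is exchangeable and satisfies
(\ref{GG}), which proves the lemma.

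\emph{Step 2: all $\zeta_\ell$ agree.} Let $(\zeta,\zeta')$ be in the support of the law of $(\zeta_1,\zeta_2)$, and
let $O,O'$ be neighborhoods of $\zeta,\zeta'$. Let $A$ be the event that both $\{\ell:\zeta_\ell\in O\}$ and
$\{\ell:\zeta_\ell\in O'\}$ have positive frequency. By de Finetti's theorem, $\Prob(A)>0$. Conditionally on $A$,
the restrictions $X^O$ and $X^{O'}$ of $X$ to these two sets are exchangeable. By (\ref{slep}), deletion leaves a
positive fraction of each, so $A$ holds for $X'$ if and only if it holds for $X$, almost surely.

Restriction commutes with deletion. Summing (\ref{S}) over the possible positions $I$ of the first $n$ selected
indices, we see that $X^O$ satisfies (\ref{S}) conditionally on $A$. So Step 1 applies to $X^O$. The state of its
first point has a law absolutely continuous with respect to that of $X_{\{1\}}$, so the limit in probability of
$\lambda^s_{\{1\}}$ is given by the same Borel function as before. Hence $X^O$ satisfies (\ref{GGtype}) with
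$\zeta_1\in O$. As $O$ and $O'$ shrink, every limit of its overlap array satisfies (\ref{GG}) with overlap law
$\zeta$. Thus $\zeta$ is supported on $[0,q]$ and the law of this array tends to $\mathcal L_\zeta$. Similarly, the
law of the array of $X^{O'}$ tends to $\mathcal L_{\zeta'}$.

Let $\pi$ and $\pi'$ be the frequencies of $\{\ell:\zeta_\ell\in O\}$ before and after deletion, and let $Z_O$ be
the fraction of $X^O$ that remains. On $A$,
$$
\log\pi'-\log\pi=\log Z_O-\log Z,
$$
and the right hand side is integrable by (\ref{speed}). Given $A$, the variables $\pi$ and $\pi'$ have the same law.
Truncating both logarithms from below and using dominated convergence, we find that the left hand side has mean
zero. The same applies to $O'$, so
$$
\E(\log Z_O\,|\,A)=\E(\log Z\,|\,A)=\E(\log Z_{O'}\,|\,A).
$$
Shrinking $O$ and $O'$ gives $v_t(\zeta)=v_t(\zeta')$ for $t=sb-\kappa$ and every rational $s\geq0$. By Lemma
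\ref{LemInj}, $\zeta=\zeta'$.
\qed

\noindent\textbf{Proof of Theorem \ref{Th3}.}
Take the list $L$ from the proof of Theorem \ref{Th1}, append the tail at height $b_0$, and use the last $K$
constraints. After a rotation we may regard $e$ as fixed. The successive survivors either form an i.i.d.\ sample
from a restriction of $\mu_N$ or all come from the tail, and their states are exchangeable. On $\{V>0\}$, outside
an event of vanishing probability, the first $n$ of them are the first $n$ survivors of the original list and have
height at least $2b_0$. On $\{V=0\}$ they have height $b_0$ and overlaps $b_0^2$. Along a further subsequence, Lemma
\ref{LemGG} applies with $\max(q,b_0^2)$ in place of $q$. Conditioning on $V>0$ becomes conditioning on $b\geq2b_0$
in the limit, and the result follows.
\qed

\noindent\textbf{Proof of Theorem \ref{Th4}.}
Let $R$ be half-space invariant. Realize it as the Gram matrix of unit vectors $u^\ell$ orthogonal to $e$, and
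consider the list $((e+u^\ell)/\sqrt2)_{\ell\geq1}$ with $\kappa=0$. A constraint deletes the indices with
$g(e)+g(u^\ell)<0$, which is the operation in the definition of invariance. The list is therefore inexhaustible,
and for every $M$ the survivors are exchangeable, with overlap array distributed as $(1+R)/2$. Theorem \ref{Th2}
shows that $R$ is ultrametric. If $R_{1,2}\leq q<1$, then by Lemma \ref{LemGG} the array $(1+R)/2$ is a mixture of
arrays satisfying (\ref{GG}), and hence so is $R$.

Conversely, let $\zeta$ have finite support in $[0,q]$, with largest point $q_*$. Then $R$ describes a sample from a
finite cascade. If the $\ell$-th sampled leaf is $a$, we can write $z_\ell=Y_a+\sqrt{1-q_*}\,z'_\ell$, where $Y_a$ is
a sum of independent Gaussian variables along the path to $a$ and the $z'_\ell$ are independent standard Gaussians.
The remaining indices form a sample from the cascade with leaf weights multiplied by $\Phi((z+Y_a)/\sqrt{1-q_*})$.
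Up to normalization and relabeling of the tree, this reweighting preserves the law of the cascade \cite{BS}. (One
proceeds from the leaves to the root, using that multiplication of a Poisson process of intensity $u^{-1-m}du$ by
i.i.d.\ factors $W$ only rescales it by $(\E W^m)^{1/m}$.) So $\mathcal L_\zeta$ is half-space invariant. This extends
to all $\zeta$ on $[0,q]$ by the continuity of $\mathcal L_\zeta$ and of deletion, and then to mixtures.
\qed

\noindent\textbf{Proof of Remark 2.}
On the hypercube, a given solution satisfies $\lfloor\delta N\rfloor$ further constraints with probability
$\Phi(-\kappa)^{\lfloor\delta N\rfloor}$. If the enlarged system has a solution with high probability, then by the
union bound the original one has at least $\exp(cN)$ solutions with high probability, for some $c>0$. For $q$ close
to one, at most $\exp(cN/2)$ vertices have overlap greater than $q$ with a given vertex.

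On the sphere, suppose that $\sigma^*$ satisfies the constraints with margin $\kappa+\eps$ and that all the Gaussian
vectors have norm at most $2\sqrt N$. Let $w$ be centered Gaussian with covariance $\delta^2N^{-1}\mathrm{Id}$. By
\v Sid\'ak's inequality \cite{Sidak}, for small $\delta$, the probability that $|g_i(w)|\leq\eps/2$ for all $i\leq M$
is at least $(2\Phi(\eps/(4\delta))-1)^M\geq\exp(-N/2)$. Also, $\Prob(\|w\|>2\delta)\leq\exp(-3N/4)$. So, for small
$\delta$ and large $N$, with probability at least $\exp(-N)$ the vector $\sigma^*+w$ has norm at most $2$ and its
direction is a solution. Its density is bounded by $(N/(2\pi\delta^2))^{N/2}$, and comparing volumes gives
$V\geq\exp(-CN)$. A cap $\{\sigma:\sigma\cdot\sigma'>q\}$ has measure at most $(1-q^2)^{(N-1)/2}$, which is
$o(\exp(-CN))$ for $q$ close to one.
\qed

\end{document}
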